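# The Price of Self-Tuning: Sobolev and Kernel Bandits over Unknown Covariate-Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit procedure is *self-tuning* if, however the context distribution changes, its regret over any period is governed by the amount $N$ of experience relevant to that period. For Lipschitz rewards, self-tuning is known to be free. We determine its cost over all Sobolev classes $W^{s,p}([0,1]^d)$ with $s>d/p$. Without a margin condition, the optimal regret per round is $N^{-b}$ up to logarithms, where
$$b=\min\Big\{\frac1{2+d/s},\ \frac1{1+\sqrt{1+q}}\Big\},\qquad q=\frac d{s-d/p}.$$
The first exponent is the classical one. The second, typically irrational, is forced by a single shift at a known time, and it disappears under full feedback. Under margin conditions we find the whole frontier of attainable exponents, and show that for $p<\infty$ no procedure is optimal for all margins. The same square-root law governs regret over time intervals for every kernel with polynomial information gain.

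## 1 Introduction

In a contextual bandit, a learner sees a context, such as a patient's record, picks one of $K$ arms, and observes the reward of that arm alone. The nonparametric version assumes only that mean rewards are smooth in the context. Its optimal regret is well understood for a fixed context distribution (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; Hu et al., 2022).

Populations change, however, and the learner is seldom told when or how. Suk and Kpotufe (2021) studied *covariate-shift*, in which the context distribution changes and the reward function does not. For Lipschitz rewards, they gave one procedure whose regret after an unknown shift takes full credit for the relevant part of the past. Their rates match those of classification with all labels revealed. In that model, neither bandit feedback nor ignorance of the shift has a cost.

We show that this conclusion depends on smoothness holding uniformly over space. We compute the exact cost when smoothness holds only on average, as it does in Sobolev classes and in the usual kernel models.

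**Algorithmic and Statistical Goals.** We seek the largest $b$ such that one procedure has regret about $N^{-b}$ per round on every time window. Here $N$ is the length of the window plus the past experience relevant to it.

Two benchmarks are available. A procedure tuned to one value of $N$ attains the stationary minimax rate. A procedure that insists on valid confidence bounds needs no such tuning, but pays for the worst local behaviour in the class. The answer can lie strictly between the two. For the Laplace kernel in dimension $12$, the regret over $N$ rounds is as follows.

| Procedure | Regret |
|---|---|
| Tuned to one $N$ | $N^{0.74}$ |
| Optimal self-tuning (this paper) | $N^{5/6}$ |
| Confidence bounds (Valko et al., 2013) | $N^{25/26}$ |

**Where the square root comes from.** A Sobolev ball has room for a spike of height $\Delta$ at any of $\Delta^{-q}$ locations. A shift may concentrate on any one of them. A procedure with exponent $b$ must therefore test each location within $\Delta^{-1/b}$ visits, and each negative test costs regret $1/\Delta$.

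Suppose contexts are first spread over all locations. The procedure then pays $\Delta^{-1-q}$ within $\Delta^{-q-1/b}$ rounds. This respects its own guarantee only if $1+q\le(1-b)(q+1/b)$, that is, $qb^2+2b\le1$.

Our main work is to show that this is the only new obstruction. The algorithm acts on estimates that may be wrong, and checks each spatial resolution at a rate proportional to the number of errors that can hide there.

**Other Related Work.** Cai et al. (2024) study transfer for Hölder rewards, with source data supplied before learning starts. Suk and Kpotufe (2023) track changes in Lipschitz rewards. Ma et al. (2023) show that $n_P$ source samples are worth $n_P/B$ target samples in kernel regression when the density ratio is at most $B$. We measure experience in the same way.

Foster and Rakhlin (2020) characterize stationary minimax regret by metric entropy. Qin and Zhang (2026) bound total regret when all context distributions are within a constant factor of one another. Guarantees that hold at all accuracies at once (Dann et al., 2017; Wu et al., 2023) have been obtained through confidence bounds. When the learner chooses the point of the domain itself, Singh (2021) shows that Besov smoothness gives nothing beyond its Hölder embedding. Our results show that contexts behave differently.

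Lower bounds that hide an alternative where a low-regret procedure cannot afford to look are familiar (Daniely et al., 2015; Foster and Rakhlin, 2020; Gur et al., 2022). Xu et al. (2024) find a related tension between successive tasks with different objectives. Our lower bound uses this device, with known smoothness and fixed rewards.

Section 2 gives the setup, Section 3 the results, and Section 4 the algorithm. Full proofs are in the appendices.

## 2 Setup

### 2.1 Bandits with Covariate-Shift

There are $K\ge2$ arms and $n\ge3$ rounds. The pairs $(X_t,Y_t)$ are independent, with $X_t\sim P_t$ and $Y_t\in[0,1]^K$. The distributions $P_1,\dots,P_n$ are arbitrary and unknown. A policy, possibly randomized, sees $X_t$, plays $\pi_t\in[K]$, and observes $Y_t^{\pi_t}$.

**Assumption 1 (Covariate-shift).** There is a fixed function $f$ with $\mathbb E[Y_t^a\mid X_t]=f^a(X_t)$ for all $t$ and $a$.

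**Definition 1 (Regret and experience).** A *window* is an interval $I\subset[n]$. Write $n_Q=|I|$, $Q=n_Q^{-1}\sum_{t\in I}P_t$, and
$$R_I=\sum_{t\in I}\Big(\max_a f^a(X_t)-f^{\pi_t}(X_t)\Big).$$
Let $n_{\rm past}$ be the largest $c\ge0$ such that $\sum_{t<\min I}P_t\ge c\,Q$ as measures. The *experience* of $I$ is $N_I=n_Q+n_{\rm past}$. It is at most $n$.

After $n_P$ rounds of $P$ and a shift to $Q$ with $dQ/dP\le B$, we have $N_I\ge n_Q+n_P/B$. The definition also covers multiple shifts, gradual drift, deterministic contexts and total regret.

### 2.2 Nonparametric Setting

Contexts lie in $[0,1]^d$. Fix $p\in[1,\infty]$, $s>d/p$ and $\lambda>0$. Let $|\cdot|_{W^{s,p}}$ be the Sobolev seminorm, in the Slobodeckij sense when $s$ is not an integer.

**Assumption 2 (Sobolev rewards).** Each $f^a$ is continuous, with $|f^a|_{W^{s,p}}\le\lambda$.

The case $s=1$, $p=\infty$ is the Lipschitz model. For $p=2$, $W^{s,2}$ is the reproducing kernel Hilbert space (RKHS) of the Matérn kernel of order $s-d/2$. Put
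$$\sigma=s-d/p,\qquad h=d/s,\qquad q=d/\sigma.$$
Then $h\le q$, with equality exactly when $p=\infty$.

**Definition 2 (Margin).** The *gap* of arm $a$ at $x$ is $\max_{a'}f^{a'}(x)-f^a(x)$. Let $\delta_f(x)$ be the smallest positive gap, or $\infty$ if there is none. A window has *margin* $\alpha\ge0$ if $Q(\delta_f\le u)\le C_\alpha u^\alpha$ for all $u>0$, where $C_\alpha\ge1$ is fixed.

Every window has margin $0$. We make no density assumption.

**Definition 3 (Self-tuning exponent).** A sequence of policies, one for each $n$, has *exponent* $b\in(0,1)$ at margin $\alpha$ if, for some $\Lambda_n=n^{o(1)}$,
$$\mathbb E R_I\le\Lambda_n\big(1+n_QN_I^{-b}\big)\tag{1}$$
for every admissible $f$, all $P_1,\dots,P_n$, and every window with margin $\alpha$. It has *window exponent* $b$ if the weaker bound with $n_Q$ in place of $N_I$ holds.

We use $\lesssim$ to hide a factor $C(\log n)^C$, where $C$ depends only on the reward class, $K$ and $C_\alpha$.

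## 3 Results Overview

For $\kappa\ge h$, define
$$b_\kappa(\alpha)=\min\Big\{\frac{1+\alpha}{2+\alpha+\kappa},\ \frac{1+\alpha+\kappa}{2+\alpha+\kappa+q}\Big\}.$$
Section 4 constructs a polynomial-time policy $\pi_\kappa$. It knows $n$ and the reward class, but nothing about the shifts or the margin.

**Theorem 1.** Let $\kappa\ge h$. Under Assumptions 1 and 2, for every $\alpha\ge0$ and every window with margin $\alpha$, the policy $\pi_\kappa$ satisfies
$$\mathbb E R_I\lesssim n_Q\,N_I^{-b_\kappa(\alpha)}.$$

This one-parameter family cannot be improved.

**Theorem 2.** Consider any sequence of policies.

(a) Suppose it has exponent $b(\alpha)$ at each $\alpha$ in some set. Then there is $\kappa\in[h,q]$ such that $b(\alpha)\le b_\kappa(\alpha)$ throughout that set. For a single $\alpha$, this holds even if there is at most one shift and its time is known.

(b) If it has window exponent $b$ at margin $\alpha$, then $b\le\max_{\kappa\ge h}b_\kappa(\alpha)$.

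Let $b_0(\alpha)=(1+\alpha)/(2+\alpha+h)$, and let $b_+(\alpha)$ be the positive root of
$$qb^2+(2+\alpha)b=1+\alpha.$$
In particular, $b_+(0)=1/(1+\sqrt{1+q})$.

**Corollary 1 (Optimal exponent).** The best exponent and the best window exponent at margin $\alpha$ both equal
$$b^*(\alpha)=\min\{b_0(\alpha),\,b_+(\alpha)\}.$$

*Proof.* The first entry of $b_\kappa$ strictly decreases in $\kappa$, and the second strictly increases. They agree when $\kappa(2+\alpha+\kappa)=(1+\alpha)q$, that is, at $\kappa=qb_+(\alpha)$. The unique maximizer over $\kappa\ge h$ is therefore $\kappa^*(\alpha)=\max\{h,qb_+(\alpha)\}$. ∎

The exponent $b_0$ is the classical one (Audibert and Tsybakov, 2007; Foster and Rakhlin, 2020, for bandits with $\alpha=0$). The next statement shows that the loss comes from serving all values of $N_I$ at once.

**Proposition 1 (Tuned benchmark).** Given $\alpha\le h$ and $N\ge1$, there is a policy with $\mathbb ER_I\lesssim n_QN^{-b_0(\alpha)}$ on every window with margin $\alpha$ and $N_I\ge N$.

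**Corollary 2 (Phase transition and margin adaptation).** We have $b^*(\alpha)=b_0(\alpha)$ if and only if
$$1-\frac d{ps}\ \ge\ b_0(\alpha).\tag{2}$$
A single sequence of policies can be optimal at two margins $\alpha<\alpha'$ if and only if (2) holds at $\alpha'$. Hence adaptation to all margins is possible exactly when $p=\infty$.

*Proof.* Condition (2) says $h\ge qb_0(\alpha)$, which is equivalent to $\kappa^*(\alpha)=h$. By Theorems 1 and 2, simultaneous optimality is equivalent to $\kappa^*(\alpha)=\kappa^*(\alpha')$. The remaining claims follow because $b_+(\alpha)$ strictly increases to $1$. ∎

For Matérn rewards and $\alpha=0$, self-tuning is thus free exactly when $s\ge d/\sqrt2$. The Laplace kernel has $s=(d+1)/2$. It incurs a price in every dimension $d\ge3$, where $b^*(0)=1/(1+\sqrt{2d+1})$.

**General kernels.** Let $\mathbb H$ be a separable RKHS on any context space. Assume it contains the constants and has a measurable feature map with $\|\phi(x)\|\le1$. Its information gain, with fractional weights allowed, is
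$$\Gamma(u)=\sup\Big\{\log\det\Big({\rm Id}+\sum_iu_i\,\phi(x_i)\otimes\phi(x_i)\Big):\ u_i\ge0,\ \sum_iu_i\le u\Big\},$$
where the sums are finite.

**Theorem 3.** Suppose $\Gamma(u)=u^{\iota+o(1)}$ as $u\to\infty$, with $0<\iota<1$. Replace Assumption 2 by $\|f^a-\frac12\|_{\mathbb H}\le\lambda$. Then the supremum of window exponents at margin $\alpha$ is $b^*(\alpha)$, computed with $h=2\iota$ and $q=2\iota/(1-\iota)$. For $\alpha=0$ it equals
$$\min\Big\{\frac1{2+2\iota},\ \frac{\sqrt{1-\iota}}{\sqrt{1-\iota}+\sqrt{1+\iota}}\Big\}.$$

This is strictly larger than the exponent $(1-\iota)/2$ of the usual bound $\sqrt{n\Gamma(n)}$.

**Remark 1 (Full feedback).** If all $K$ rewards are revealed, exponent $b_0(\alpha)$ is attainable for all $\alpha$ at once, for every $s$ and $p$. Appendix A gives the argument.

**Remark 2 (Transfer exponents).** For $s\le1$, our analysis also accommodates the transfer exponent of Kpotufe and Martinet (2018). For Lipschitz rewards it recovers the rate of Suk and Kpotufe (2021), with $d$ the ambient dimension. See Appendix A.

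**Remark 3 (Scope).** We do not optimize logarithms or the dependence on $K$. The policy behind Theorem 3 is not computationally efficient, and we do not prove that it benefits from $n_{\rm past}$. The bound $b\le b_+$ uses either credit for past experience or windows that straddle shifts. It does not apply if both requirements are dropped.

## 4 Algorithms and Analysis Overview

### 4.1 Algorithm Overview

Let $T_\ell$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-\ell}$, and let $T_\ell(x)$ be the cube containing $x$. Let ${\rm osc}_B(g)$ be the uniform distance on $B$ from $g$ to the polynomials of degree at most $k=\lceil s\rceil-1$.

The Bramble–Hilbert lemma and the Sobolev embedding give ${\rm osc}_B(g)\le C2^{-\sigma\ell}|g|_{W^{s,p}(B)}$ for $B\in T_\ell$ (Birman and Solomjak, 1967; Dupont and Scott, 1980). Summing over disjoint cubes, with $\bar\lambda=C\lambda$,
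$$\big\|({\rm osc}_B(f^a))_{B\in T_\ell}\big\|_p\le\bar\lambda\,2^{-\sigma\ell}.\tag{3}$$
The upper bound uses Assumption 2 only through (3).

**Parameters.** Let $H=C_1\log n$ for a large constant $C_1$, and let $J=\lceil\log_2n\rceil$. For each *scale* $j\in[J]$, set
$$\Delta_j=2^{-j},\qquad\varepsilon_j=\Delta_j/H^2,\qquad L_j=\min\{\ell\ge0:\bar\lambda2^{-\sigma\ell}\le\varepsilon_j\}.$$
The algorithm takes *budgets* $\beta_j\ge\Delta_j^{-h}$ such that $\beta_j/\Delta_j^2$ is nondecreasing. The policy $\pi_\kappa$ uses $\beta_j=\Delta_j^{-\kappa}$. For each *level* $0\le\ell\le L_j$, set
$$m_{j,\ell}=2^{\sigma p(L_j+1-\ell)},\qquad\rho_{j,\ell}=\min\{1,\ m_{j,\ell}/\beta_j\}.$$
Here $m_{j,\ell}=\infty$ if $p=\infty$. Also set $\rho_{j,L_j+1}=0$.

**Definition 4 (Local predictions).** For each scale $j$, arm $a$ and cube $B$ of level at most $L_j$, keep an initially empty list of observations $(x_i,y_i)$. Let $\phi(x)\in[0,1]^D$ be the vector of monomials of degree at most $k$, in coordinates that map $B$ to the unit cube. Put $G_m={\rm Id}+\sum_{i\le m}\phi(x_i)\phi(x_i)^\top$.

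The list *resolves* $x\in B$ if $\phi(x)^\top G_m^{-1}\phi(x)\le\varepsilon_j^2$ for some $m$ not exceeding its length. Its prediction at $x$ is then
$$\phi(x)^\top G_m^{-1}\sum_{i\le m}\phi(x_i)y_i$$
for the **smallest** such $m$. Once defined, this prediction never changes.

**Definition 5 (Frontier and estimate).** The *frontier* $\ell_j^a(x)$ is the first level $\ell$ at which the list $(j,a,T_\ell(x))$ does not resolve $x$. It is $L_j+1$ if there is no such level.

If the frontier is $0$, set $\hat f_j^a(x)=0$. If it is $\ell\ge1$, let $z_0,\dots,z_{\ell-1}$ be the predictions at the preceding levels. Set $\hat f_j^a(x)=z_i$, where $i$ is the largest index with $|z_i-z_{i-1}|>2H\varepsilon_j$, or $i=0$ if there is none.

> **Algorithm 1.** At each round, observe $x=X_t$ and proceed as follows.
>
> 1. Set $A_0=[K]$. For $j=1,\dots,J$, set
> $$A_j=\Big\{a\in A_{j-1}:\hat f_j^a(x)\ge\max_{a'\in A_{j-1}}\hat f_j^{a'}(x)-2\Delta_j\Big\}.$$
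> 2. Draw $(j,a)$ uniformly from $[J]\times[K]$, and let $\ell=\ell_j^a(x)$.
> 3. If $a\in A_{j-1}$, then with probability $\rho_{j,\ell}$ *probe*: play $a$ and append $(x,Y_t^a)$ to the list $(j,a,T_\ell(x))$.
> 4. If no probe occurs, play the smallest arm in $A_J$ and record nothing.

We write $A_{j,t}(x)$ for the sets that Step 1 would produce at round $t$ on context $x$. Elimination across scales with separate samples follows Auer (2002). Comparing estimates across levels is in the spirit of Lepski et al. (1997).

### 4.2 Outline for the Proof of Theorem 1

**• Counting errors.** By (3), at most $m_{j,\ell}$ cubes of level $\ell-1$ give misleading predictions at scale $j$. Each is superseded after about $\Delta_j^{-2}/\rho_{j,\ell}$ relevant visits. The choice of $\rho_{j,\ell}$ keeps the number of errors near $\beta_j/\Delta_j^2$ at every level.

**• Counting probes.** Level $\ell$ incurs regret at rate $\rho_{j,\ell}\Delta_j$, and about $2^{d\ell}/\Delta_j$ in total. Fine levels are expensive, so they are probed slowly. The finest level produces the second entry of $b_\kappa$.

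**• Using the past.** A bound on total errors says little about the rounds just after a shift. Definitions 4 and 5 ensure that an estimate becomes final once it rests on a cube where $f^a$ is nearly polynomial. The regions where regret can occur therefore only shrink. If such a region has large $Q$-mass now, it was visited often in the past, which the counts rule out.

## Appendix A. Proof of Theorem 1

For given $j$ and $a$, call a cube *smooth* if ${\rm osc}_B(f^a)\le\varepsilon_j$, and *rough* otherwise. Subcubes of smooth cubes are smooth. By (3), every cube of level $L_j$ is smooth, and at most $m_{j,\ell}$ cubes of level $\ell-1$ are rough.

Put $\ell_j^*=(\sigma/s)(L_j+1)$. Since $2^{\sigma L_j}\lesssim1/\Delta_j$,
$$2^{d\ell_j^*}\lesssim\Delta_j^{-h},\qquad 2^{d(L_j+1)}\lesssim\Delta_j^{-q}.\tag{4}$$
For $p<\infty$, extend the formula for $m_{j,\ell}$ to real $\ell$. It is decreasing, and equals $2^{d\ell}$ at $\ell=\ell_j^*$. For $p=\infty$, every level $\ell\le L_j$ lies below $\ell_j^*$. In both cases,
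$$\min\{2^{d\ell},m_{j,\ell}\}\lesssim\Delta_j^{-h}\qquad(0\le\ell\le L_j).\tag{5}$$

### Bias-variance bound

**Lemma 1.** Every list at scale $j$ has length at most $2D\log(1+n)/\varepsilon_j^2\lesssim\Delta_j^{-2}$. If $C_1$ is large enough, then $2L_J+1\le H$, and there is an event $\mathcal G$ of probability at least $1-1/n$ on which every prediction of a list $(j,a,B)$ with $B$ smooth is within $H\varepsilon_j$ of $f^a$.

*Proof.* Only unresolved points are appended, so each multiplies $\det G_m$ by more than $1+\varepsilon_j^2$. Also $\det G_m\le(1+n)^D$. This gives the length bound.

Write $\xi_i=y_i-f^a(x_i)$ and $S_m=\sum_{i\le m}\phi(x_i)\xi_i$. The noise is conditionally $\frac12$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then gives, with probability at least $1-\delta$ and for all $m$,
$$\|S_m\|_{G_m^{-1}}^2\le\tfrac12\log\big(\sqrt{\det G_m}/\delta\big).$$
There are at most $JK2^{d(L_J+1)}$ lists, and $L_J=O(\log n+\log H)$. A union bound gives an event $\mathcal G$ of probability at least $1-1/n$ on which all these squared norms are $O(\log n+\log H)$.

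On a smooth cube, $f^a=\theta^\top\phi+e$ with $|e|\le\varepsilon_j$. The polynomial is bounded by $2$ on the cube, so $\|\theta\|\le C(k,d)$. The prediction error at $x$ equals
$$\phi(x)^\top G_m^{-1}\Big(S_m-\theta+\sum_{i\le m}\phi(x_i)e(x_i)\Big)-e(x).$$
The last sum has $G_m^{-1}$-norm at most $\varepsilon_j\sqrt m\le\sqrt{2D\log(1+n)}$. By Cauchy–Schwarz, the error is $\varepsilon_j\cdot O(\sqrt{\log n+\log H})$. Both remaining claims follow for large $C_1$. ∎

### The regions where regret can occur only shrink

Call $(j,a)$ *safe at $x$* if its frontier $\ell$ is at least $1$ and $T_{\ell-1}(x)$ is smooth.

**Lemma 2.** On $\mathcal G$, suppose $(j,a)$ is safe at $x$. Then $|\hat f_j^a(x)-f^a(x)|\le\Delta_j$. At all later rounds it remains safe, and $\hat f_j^a(x)$ is unchanged.

*Proof.* By Lemma 1, $|z_{\ell-1}-f^a(x)|\le H\varepsilon_j$. The estimate is joined to $z_{\ell-1}$ by at most $L_j$ increments, each at most $2H\varepsilon_j$. Its error is thus at most $(2L_j+1)H\varepsilon_j\le\Delta_j$.

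Frontiers never decrease, and existing predictions never change. All cubes containing $x$ from level $\ell-1$ onward are smooth. Their consecutive predictions differ by at most $2H\varepsilon_j$, so the index selected in Definition 5 stays the same. ∎

Define the following sets, which are determined by the history before round $t$:
$$U_{j,t}=\{x:\ (i,a)\text{ is not safe at }x\text{ for some }i\le j\text{ and }a\in A_{i-1,t}(x)\},$$
$$V_{j,\ell,t}=\{x:\ \ell_j^a(x)\le\ell\text{ for some }a\in A_{j-1,t}(x)\},\qquad 0\le\ell\le L_j.$$

**Lemma 3.** On $\mathcal G$, both $U_{j,t}$ and $U_{j,t}\cup V_{j,\ell,t}$ are nonincreasing in $t$.

*Proof.* Let $x\notin U_{j,t}$. By Lemma 2 and induction on $i\le j$, the estimates used to form $A_{i,t}(x)$ never change again, and neither do these sets. So $x$ stays outside $U_{j,t'}$ for $t'\ge t$. If also $x\notin V_{j,\ell,t}$, this persists because $A_{j-1,t}(x)$ is fixed and frontiers never decrease. ∎

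### Regret at round $t$

Let $\mathcal E_{j,t}$ be the set of $x$ at which some $a\in A_{j-1,t}(x)$ has $|\hat f_j^a(x)-f^a(x)|>\Delta_j$. On $\mathcal G$, Lemma 2 gives $\mathcal E_{j,t}\subset U_{j,t}$. Let ${\rm reg}_t(x)$ be the expected gap of the arm played, given the history and $X_t=x$.

**Lemma 4.** For every history and every $x$,
$${\rm reg}_t(x)\le\frac4n+\sum_{j=1}^J8\Delta_j\mathbf 1\{\delta_f(x)\le8\Delta_j\}\Big(\mathbf 1\{x\in\mathcal E_{j,t}\}+\sum_{\ell=0}^{L_j}\rho_{j,\ell}\mathbf 1\{x\in V_{j,\ell,t}\}\Big).$$

*Proof.* Let $j^*$ be the first $j$ with $x\in\mathcal E_{j,t}$, or $J+1$ if there is none. By induction, for $j<j^*$ the set $A_j$ contains an optimal arm, and all its arms have gap at most $4\Delta_j$. Thus for $j\le\min\{j^*,J\}$, every arm in $A_{j-1}$ has gap at most $8\Delta_j$. Such a gap is zero unless $\delta_f(x)\le8\Delta_j$.

A probe at scale $j<j^*$ plays from $A_{j-1}$. Its probability is at most $\sum_\ell\rho_{j,\ell}\mathbf 1\{x\in V_{j,\ell,t}\}$. Every other play lies in $A_{j^*-1}$. It is covered by the $\mathcal E_{j^*,t}$ term if $j^*\le J$, and by $4\Delta_J\le4/n$ otherwise. ∎

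### Counting visits

**Lemma 5.** For all $j$ and $\ell\le L_j$,
$$\mathbb E\sum_{t\le n}P_t(U_{j,t})\lesssim\frac{\beta_j}{\Delta_j^2},\qquad\mathbb E\sum_{t\le n}P_t(V_{j,\ell,t})\lesssim\frac{2^{d\ell}}{\rho_{j,\ell}\Delta_j^2}.\tag{6}$$

*Proof.* The left sides are the expected numbers of visits to these sets. Fix a list $(j,a,B)$ of level $\ell$. Consider the rounds with $X_t\in B$, $a\in A_{j-1,t}(X_t)$ and $\ell_j^a(X_t)=\ell$. Each adds an entry to the list with conditional probability $\rho_{j,\ell}/(JK)$. By Lemma 1, their expected number is $\lesssim\Delta_j^{-2}/\rho_{j,\ell}$.

Sum this over all arms and all cubes of level at most $\ell$. Since $\rho_{j,\ell}$ is nonincreasing in $\ell$, we obtain the second bound.

If $(j,a)$ is not safe at $x$, its frontier $\ell$ is at most $L_j$, and $T_\ell(x)$ is the root or has a rough parent. There are at most $\min\{2^{d\ell},2^dm_{j,\ell}\}$ such cubes. By (5),
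$$\frac{\min\{2^{d\ell},m_{j,\ell}\}}{\rho_{j,\ell}}\le\max\big\{\min\{2^{d\ell},m_{j,\ell}\},\ \beta_j\big\}\lesssim\beta_j.$$
Summing over arms, levels and scales $i\le j$ gives the first bound, because $\beta_i/\Delta_i^2$ is nondecreasing. ∎

### Using past experience

**Lemma 6.** Let $W_t$ be determined by the history before $t$, and nonincreasing on $\mathcal G$. If $\mathbb E\sum_{t\le n}P_t(W_t)\le c$, then
$$\mathbb E\sum_{t\in I}P_t(W_t)\le n_Q(c+1)/N_I.$$

*Proof.* Let $t_0=\min I$. On $\mathcal G$,
$$n_{\rm past}\sum_{t\in I}P_t(W_t)\le n_Q\,n_{\rm past}\,Q(W_{t_0})\le n_Q\sum_{t<t_0}P_t(W_{t_0})\le n_Q\sum_{t<t_0}P_t(W_t).$$
Add $n_Q\sum_{t\in I}P_t(W_t)$ to both ends, divide by $N_I$, and take expectations. The complement of $\mathcal G$ contributes at most $n_Q/n\le n_Q/N_I$. ∎

Now integrate Lemma 4 against $P_t$ and sum over $I$, using $\mathcal E_{j,t}\subset U_{j,t}$ on $\mathcal G$. Each term can be bounded in two ways. One is the margin condition. The other is Lemma 6, applied to $U_{j,t}$ or to $U_{j,t}\cup V_{j,\ell,t}$, with the counts (6). Writing $N=N_I$ and using $\rho_{j,\ell}\le1$, we get
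$$\frac{\mathbb ER_I}{n_Q}\lesssim\frac1n+\max_j\min\Big\{\Delta_j^{1+\alpha},\frac{\beta_j}{\Delta_jN}\Big\}+\max_{j,\,\ell\le L_j}\min\Big\{\rho_{j,\ell}\Delta_j^{1+\alpha},\frac{2^{d\ell}}{\Delta_jN}\Big\}.\tag{7}$$

### Completing the proof

Take $\beta_j=\Delta_j^{-\kappa}$ and $b=b_\kappa(\alpha)$, and drop the index $j$. We use $\min\{u,v\}\le u^{1-b}v^b$. The first minimum in (7) is at most
$$N^{-b}\Delta^{(1+\alpha)(1-b)-(1+\kappa)b}\le N^{-b},$$
by the first entry of $b_\kappa$.

Consider the second minimum. If $\ell\le\ell^*$, then $2^{d\ell}\lesssim\Delta^{-\kappa}$ by (4), and the same bound applies. Otherwise $p<\infty$, and the second minimum is at most $N^{-b}F(\ell)$, where
$$F(\ell)=\big(m_\ell\Delta^{1+\alpha+\kappa}\big)^{1-b}\big(2^{d\ell}/\Delta\big)^b.$$
Since $\log F$ is affine in $\ell$, it suffices to check the endpoints $\ell^*$ and $L+1$.

At $\ell^*$ we have $m_{\ell^*}=2^{d\ell^*}\lesssim\Delta^{-\kappa}$, so
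$$F(\ell^*)\lesssim\Delta^{(1+\alpha)(1-b)-(1+\kappa)b}\le1.$$
At $L+1$ we have $m_{L+1}=1$, so by (4) and the second entry of $b_\kappa$,
$$F(L+1)\lesssim\Delta^{(1+\alpha+\kappa)(1-b)-(1+q)b}\le1.$$
Finally, $1/n\le N^{-b}$. This proves Theorem 1. ∎

**Proof of Proposition 1.** Put $\tau=N^{-1/(2+\alpha+h)}$ and $\beta_j=\max\{\Delta_j^{-h},\tau^{-1-h}\Delta_j\}$. We show that both minima in (7) are $\lesssim\tau^{1+\alpha}=N^{-b_0(\alpha)}$. This is immediate when $\Delta\le\tau$.

When $\Delta>\tau$, we have $\beta=\tau^{-1-h}\Delta$ and $\beta/(\Delta N)=\tau^{1+\alpha}$. This handles the first minimum. It also handles levels $\ell\le\ell^*$, where $2^{d\ell}\lesssim\beta$. For $\ell>\ell^*$ we have $m_\ell\lesssim\Delta^{-h}$, so $\alpha\le h$ gives
$$\rho_\ell\Delta^{1+\alpha}\lesssim\Delta^{\alpha-h}\tau^{1+h}\le\tau^{1+\alpha}.\qquad∎$$

**Proof of Remark 1.** Always play from $A_J$. For every $j$ and every $a\in A_{j-1}$ with frontier at most $L_j$, append the observed reward to the frontier list. The probe terms vanish from Lemma 4, and the first count in (6) holds with $\beta_j=\Delta_j^{-h}$. Only the first minimum in (7) remains, and it is at most $N^{-b_0(\alpha)}$. ∎

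**Proof of Remark 2.** Suppose $n_P$ rounds of $P$ precede $Q$, with $P(B)\ge c\,2^{-\gamma\ell}Q(B)$ for all $\ell$ and $B\in T_\ell$. For $s\le1$ we have $\phi\equiv1$, so $U_{j,t}$ and $V_{j,\ell,t}$ are unions of cubes of level $L_j$. Lemma 6 then holds at scale $j$ with $c\,n_P2^{-\gamma L_j}$ in place of $n_{\rm past}$.

For $s=1$, $p=\infty$ and $\kappa=d$, the terms of (7) become $\min\{\Delta^{1+\alpha},\Delta^{-1-d}/(n_Q+n_P\Delta^\gamma)\}$, up to logarithms and constants depending on $c$. Hence
$$\mathbb ER_I\lesssim n_Q\min\Big\{n_P^{-\frac{1+\alpha}{2+\alpha+d+\gamma}},\ n_Q^{-\frac{1+\alpha}{2+\alpha+d}}\Big\}.\qquad∎$$

## Appendix B. Lower Bound

Rewards are independent Bernoulli variables, and every arm except arm 2 has mean $\frac12$. An instance is specified by the mean $g$ of arm 2.

### Two constructions

For small $\Delta$, we use disjoint sets $Z_0,\dots,Z_M$ and admissible functions equal to $\frac12$ on $Z_0$, of two kinds.

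- **Dense.** Here $M=\Delta^{-h+o(1)}$, and every pattern of values $\frac12\pm\Delta$ on $Z_1,\dots,Z_M$ is realized.
- **Sparse.** Here $M=\Delta^{-q+o(1)}$. A function $g_0$ equals $\frac12-\Delta$ on $Z_1,\dots,Z_M$. For each $i\ge1$, a function $g_i$ equals $\frac12+\Delta$ on $Z_i$ and agrees with $g_0$ on the other sets.

To build them, pack $M\asymp w^{-d}$ cubes of side $w$ into $\{x_1\le\frac13\}$. Let $Z_i$ be the middle third of cube $i$, and let $Z_0=\{x_1\ge\frac23\}$. Fix a smooth $[0,1]$-valued bump supported inside the unit cube and equal to $1$ on its middle third. Let $\varphi_i$ be its rescaling to cube $i$.

A signed sum of $m$ such bumps has seminorm at most $Cm^{1/p}w^{-\sigma}$. Indeed, at unit scale the seminorm is bounded by a constant times the $W^{k+1,p}(\mathbb R^d)$ norm. That norm is $O(m^{1/p})$ because the supports are disjoint. Rescaling contributes the factor $w^{-\sigma}$.

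For the dense family, take $\frac12+\Delta\sum_i\pm\varphi_i$ with $w=C'\Delta^{1/s}$. For the sparse family, fix a smooth cutoff $\chi$ equal to $1$ on $\{x_1\le\frac13\}$ and $0$ on $Z_0$. Take $g_0=\frac12-\Delta\chi$ and $g_i=g_0+2\Delta\varphi_i$, with $w=C'\Delta^{1/\sigma}$. All these functions are admissible for large $C'$ and small $\Delta$.

Let $\mu_i$ be uniform on $Z_i$, and define
$$Q_i^\alpha=\tfrac12\Delta^\alpha\mu_i+\big(1-\tfrac12\Delta^\alpha\big)\mu_0,\qquad\bar Q^\alpha=\frac1M\sum_{i=1}^MQ_i^\alpha.$$
These distributions have margin $\alpha$ under every function of the corresponding family.

**Lemma 7.** Let $\Delta\le\frac14$, and let all contexts lie in $Z_0\cup\dots\cup Z_M$. Suppose $g$ and $g'$ agree on these sets, except that $g=\frac12-\Delta$ and $g'=\frac12+\Delta$ on $Z_i$. Let $S_i$ count the pulls of arm 2 in $Z_i$ up to the end of $I$. Let $R_I^i$ be the part of $R_I$ incurred in $Z_i$. If $\mathbb E_gS_i\le1/(32\Delta^2)$, then
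$$\mathbb E_gR_I^i+\mathbb E_{g'}R_I^i\ge\tfrac12\Delta\,n_Q\,Q(Z_i).$$

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $16\Delta^2\mathbb E_gS_i\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The context $X_t$ is independent of the past. So, given $X_t\in Z_i$, the probabilities of playing arm 2 under $g$ and $g'$ differ by at most $\frac12$. Playing arm 2 costs $\Delta$ under $g$, and playing any other arm costs $\Delta$ under $g'$. Sum over $t\in I$. ∎

### Proof of Theorem 2

Take $\Delta=n^{-c}$, with $c>0$ small enough that each sequence below fits within $n$ rounds. Its last distribution continues until round $n$. Then $\Lambda_n=\Delta^{-o(1)}$. Write the exponent at margin $\alpha$ as $b=(1+\alpha)/(2+\alpha+\kappa)$, which defines $\kappa=\kappa(\alpha)$.

**Step 1: $\kappa\ge h$.** Use the dense family, with contexts from $\bar Q^\alpha$. Let $I$ be the first $n_Q=\lfloor M\Delta^{-2-\alpha}/16\rfloor$ rounds. Each $Z_i$ is visited at most $1/(32\Delta^2)$ times in expectation. So Lemma 7 applies to any two patterns that differ only at $i$.

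Averaging over patterns and summing over $i$, some pattern has regret at least $n_Q\Delta^{1+\alpha}/8$. This is polynomially large in $1/\Delta$. Comparison with (1) gives $b(2+\alpha+h)\le1+\alpha$, that is, $\kappa\ge h$. The step also applies to window exponents.

**Step 2: the cost of being ready for a shift.** Suppose the policies also have exponent $b'$ at margin $\alpha'$, where $\alpha'=\alpha$ is allowed. We claim that
$$b'\le\frac{1+\alpha'+\kappa}{2+\alpha'+\kappa+q}.\tag{8}$$
Use the sparse family. Fix $\kappa_1>\kappa$, and put
$$N=\lceil\Delta^{-2-\alpha-\kappa_1}\rceil,\qquad n_P=\lceil MN\Delta^{\alpha-\alpha'}\rceil,\qquad n_Q=\lfloor\Delta^{-2-\alpha}/32\rfloor.$$
For each $i$, consider $n_P$ rounds of $\bar Q^{\alpha'}$ followed by a window $I$ of $n_Q$ rounds of $Q_i^\alpha$. If $\alpha>\alpha'$, insert $N$ rounds of $\mu_0$ between the two.

The past puts mass at least $N\Delta^\alpha/2$ on $Z_i$ and at least $N$ on $Z_0$. Hence $n_{\rm past}\ge N$. Also $n_Q\Delta^{1+\alpha}\asymp1/\Delta$ and $(2+\alpha+\kappa_1)b>1+\alpha$. So (1) gives $\mathbb ER_I=o(n_Q\Delta^{1+\alpha})$ under both $g_0$ and $g_i$, uniformly in $i$.

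By Lemma 7, $\mathbb E_{g_0}S_i>1/(32\Delta^2)$ for large $n$. The window $I$ contributes at most $1/(64\Delta^2)$ to this expectation. Therefore, under $g_0$, the first $n_P$ rounds contain at least $1/(64\Delta^2)$ expected pulls of arm 2 in $Z_i$.

The law of these rounds does not depend on $i$. Their expected regret is thus at least $M/(64\Delta)$. By (1), it is at most $\Lambda_n(1+n_P^{1-b'})$. Comparing exponents gives
$$1+q\le(1-b')(2+\alpha'+\kappa_1+q).$$
Letting $\kappa_1\downarrow\kappa$ proves (8).

**Step 3: part (a).** Let $\bar\kappa=\inf_\alpha\kappa(\alpha)$, which is at least $h$. The definition of $\bar\kappa$ gives the first entry of $b_{\bar\kappa}$, and (8) gives the second by continuity. If $\bar\kappa>q$, replace it by $q$, since then
$$b_{\bar\kappa}(\alpha)\le\frac{1+\alpha}{2+\alpha+q}=b_q(\alpha).$$
When $\alpha=\alpha'$, all instances in Step 2 have a single shift, at the same time. Revealing that time changes nothing.

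**Step 4: part (b).** Use the sparse family and the same $N$. Present $Q_1^\alpha,\dots,Q_M^\alpha$ in turn, for $N$ rounds each. A window exponent $b$ gives regret $o(N\Delta^{1+\alpha})$ in phase $i$, under both $g_0$ and $g_i$. By Lemma 7, $\mathbb E_{g_0}S_i>1/(32\Delta^2)$ for each $i$.

The whole window of length $MN$ has margin $\alpha$, and its expected regret under $g_0$ is at least $M/(32\Delta)$. As in Step 2, this gives (8) with $\alpha'=\alpha$ and $b'=b$. Together with Step 1, we get $b\le b_\kappa(\alpha)$ with $\kappa\ge h$. ∎

## Appendix C. General Kernels

We prove Theorem 3.

### Upper bound

Increase $\iota$ by an arbitrarily small amount, so that $\Gamma(u)\le Cu^\iota$ for all $u>0$. This suffices because $b^*$ is continuous in $\iota$.

Run Algorithm 1 with $\bar\lambda=\lambda$ and the formal parameters $(\sigma,d,p)=(1,q,2)$. Then $s=1+q/2$ and $h=2\iota$, and (4) and (5) still hold. Only the lists and the estimates change.

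**Lists.** Keep one list for each $(j,a,\ell)$. Put $\nu=4^{-\ell}/\varepsilon_j^2$ and $G=\nu\,{\rm Id}+\sum_i\phi(x_i)\otimes\phi(x_i)$. The list resolves $x$ if $\langle\phi(x),G^{-1}\phi(x)\rangle\le\varepsilon_j^2$. Frontiers are defined as before. Level $0$ resolves every point.

If a list has $M$ entries, the determinant argument of Lemma 1 gives
$$M\varepsilon_j^2/2\le\Gamma(M/\nu)\le C(M\varepsilon_j^24^\ell)^\iota.$$
Hence
$$M\lesssim2^{q\ell}/\Delta_j^2.\tag{9}$$

**Ridge predictions.** If the frontier at $x$ is $\ell$, use the current list of level $\ell-1$ to form
$$c(x)=\tfrac12+\Big\langle\phi(x),G^{-1}\sum_i\phi(x_i)(y_i-\tfrac12)\Big\rangle,\qquad v(x)=\nu G^{-1}\phi(x).$$
Then $\|v(x)\|^2\le\nu\varepsilon_j^2=4^{1-\ell}$. With $g=f^a-\frac12$ and $w_i=\langle\phi(x),G^{-1}\phi(x_i)\rangle$,
$$f^a(x)-c(x)-\langle g,v(x)\rangle=-\sum_iw_i\xi_i,\qquad\sum_iw_i^2\le\varepsilon_j^2.$$

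Draw the algorithm's randomness in advance. Condition on it, on all contexts, and on the rewards of rounds whose drawn scale is below $j$. By induction over time, these determine all the sets $A_{j-1,t}$, and hence which rounds enter each list of scale $j$. The rewards in those lists remain independent, with the correct means.

Put $\eta_j=H\varepsilon_j$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$,
$$|f^a(X_t)-c(X_t)-\langle g,v(X_t)\rangle|\le\eta_j\quad\text{for all }t,j,a.\tag{10}$$

It remains to learn the bias $\langle g,v\rangle$. The next lemma combines the expert construction of Ben-David et al. (2009) with defensive forecasting (Vovk et al., 2005).

**Lemma 8.** A forecaster receives at most $n$ pairs $(c_i,v_i)$ with $\|v_i\|\le r$. After predicting $\hat y_i$, it sees $y_i\in[0,1]$, whose conditional mean given everything preceding it is $\bar y_i$. Let $\eta\in(0,1]$, and let $m\ge(\lambda r/\eta)^2$ be an integer.

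There is a forecaster for which the following holds with probability at least $1-1/n$. If some $g$ with $\|g\|\le\lambda$ satisfies $|\bar y_i-c_i-\langle g,v_i\rangle|\le\eta$ for all $i$, then
$$\#\{i:|\hat y_i-\bar y_i|>6\eta\}\le10(m+1)\log(2n+1)/\eta^2.$$

*Proof.* An expert is a multiset of at most $m$ instructions $(i,\pm)$. It starts from $u=0$, and before step $i$ it adds $\pm\eta v_i/r^2$ to $u$ for each instruction with index $i$. It then predicts $e_i=c_i+\langle u,v_i\rangle$, clipped to $[0,1]$. The number $E$ of experts is at most $(2n+1)^m$.

Whenever $|\langle g-u,v_i\rangle|>\eta$, an update of the correct sign reduces $\|g-u\|^2$ by at least $\eta^2/r^2$. At most $m$ such updates are possible in total. Under the hypothesis, some expert therefore has $|e_i-\bar y_i|\le2\eta$ for all $i$.

Let $\psi$ be continuous, odd and nondecreasing, equal to $0$ on $[0,3\eta]$ and to $1$ on $[4\eta,\infty)$. Give each expert initial weight $W_e=1$. Choose $\hat y_i\in[0,1]$ with $\sum_eW_e\psi(e_i-\hat y_i)=0$, which is possible by the intermediate value theorem. With $\psi_i=\psi(e_i-\hat y_i)$, multiply $W_e$ by $1+\frac\eta2\psi_i(y_i-\hat y_i)$.

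The total weight never changes. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, every expert satisfies
$$\log E\ge\frac\eta2\sum_i\psi_i(\bar y_i-\hat y_i)+\frac\eta2\sum_i\psi_i(y_i-\bar y_i)-\frac{\eta^2}4\sum_i\psi_i^2.$$
By Hoeffding's lemma, Markov's inequality and a union bound, with probability at least $1-1/n$ the middle term is at least $-\frac{\eta^2}{32}\sum_i\psi_i^2-\log(En)$ for every expert.

For the accurate expert, $\psi_i(\bar y_i-\hat y_i)\ge\eta\psi_i^2$. Hence
$$\tfrac7{32}\eta^2\sum_i\psi_i^2\le2\log E+\log n.$$
For this expert, $\psi_i^2=1$ whenever $|\hat y_i-\bar y_i|>6\eta$. The bound follows. ∎

**Estimates.** For each $(j,a,\ell)$ with $1\le\ell\le L_j$, run this forecaster on the probes made at that level. Use $r=2^{1-\ell}$, $\eta=\eta_j$ and $m=m_{j,\ell}=4^{L_j+1-\ell}$. This choice is valid because $\lambda2^{-L_j}\le\varepsilon_j$.

At frontier $\ell\le L_j$, let $\hat f_j^a(x)$ be the forecast that would be issued if $(c(x),v(x))$ came next. At frontier $L_j+1$, let $\hat f_j^a(x)=c(x)$, whose error at $X_t$ is at most $2\eta_j$ under (10). We may assume $H\ge6$, so that $6\eta_j\le\Delta_j$.

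**Counting.** By (9), (10) and Lemma 8, the expected number of probes at $(j,a,\ell)$ made with error above $\Delta_j$ is $\lesssim\min\{2^{q\ell},m_{j,\ell}\}/\Delta_j^2$. Estimates are fixed before the probe is drawn. Multiplying by $JK/\rho_{j,\ell}$ therefore bounds the expected number of all rounds with $a\in A_{j-1}$, frontier $\ell$ and such an error.

The calculation in Lemma 5 now gives both bounds in (6), with $\mathcal E_{j,t}$ in place of $U_{j,t}$. Lemma 4 holds for any estimates. Bounding each sum over $I$ by the sum over $[n]$ gives (7) with $N=n_Q$, without using monotonicity. The calculation that follows (7) yields window exponent $b_\kappa(\alpha)$. Take $\kappa=\kappa^*(\alpha)$.

### Lower bound

Return to the original $\iota$. Steps 1 and 4 of Appendix B use only the dense and sparse families. It suffices to build these with exponents arbitrarily close to $h$ and $q$.

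Fix $q'\in(0,q)$ and a small $r>0$. Choose points successively so that each $\phi(x_i)$ is at distance more than $r$ from the span of its predecessors. Suppose this process stops before $M_0=\lceil r^{-q'}\rceil$ points. Fischer's determinant inequality, applied to that span and its orthogonal complement, then gives
$$\Gamma(u)\le M_0\log(1+u)+ur^2.$$
At $u=r^{-2-q'}$, the right side is $u^{q'/(2+q')+o(1)}$. Since $q'/(2+q')<\iota$, this is impossible for small $r$.

We thus obtain $M_0$ points whose Gram matrix $\mathbf G$ has determinant at least $r^{2M_0}$. Its eigenvalues are at most $M_0$. Let $k_0$ be the number of eigenvalues that are at least $r^2/2$. Then $r^{2M_0}\le M_0^{k_0}(r^2/2)^{M_0-k_0}$, so
$$k_0\ge M_0/\log_2(2M_0/r^2).$$
Let $\Pi$ be the projection onto the corresponding eigenvectors, so that $\mathbf G\succeq(r^2/2)\Pi$.

We use the restricted invertibility theorem of Spielman and Srivastava (2012) in the following form. A rank-$k_0$ orthogonal projection on $\mathbb R^{M_0}$ has a principal submatrix of size $\lfloor k_0/4\rfloor$ whose least eigenvalue is at least $k_0/(4M_0)$.

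It follows that there are $M+1=r^{-q'+o(1)}$ points whose Gram matrix has least eigenvalue at least $r^{2+o(1)}$. Any vector $z$ of values at these points has an interpolant in $\mathbb H$ of norm at most $r^{-1-o(1)}\|z\|_2$.

Let $Z_0,\dots,Z_M$ be these points, and let $\varphi_i$ be the minimum-norm interpolant of the indicator of $Z_i$. Fix a small $\zeta>0$.

- For the sparse family, take $r=\Delta^{1-\zeta}$, $g_0=\frac12-\Delta(1-\varphi_0)$ and $g_i=g_0+2\Delta\varphi_i$.
- For the dense family, take $r=\Delta^{2(1-\zeta)/(2+q')}$ and the functions $\frac12+\Delta\sum_{i\ge1}\pm\varphi_i$.

In both cases the distance to $\frac12$ in $\mathbb H$ tends to zero with $\Delta$, so the functions are admissible. The exponents of $M$ are $(1-\zeta)q'$ and $2(1-\zeta)q'/(2+q')$, respectively. As $\zeta\downarrow0$ and $q'\uparrow q$, they tend to $q$ and $h$. This proves Theorem 3. ∎
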